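\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\ALG}{DSGT$m$--TV}
\newcommand{\E}{\mathbb{E}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Diag}{\mathrm{Diag}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\rms}[1]{[\![\,#1\,]\!]}
\allowdisplaybreaks

\begin{document}

\title{A Short Convergence Proof for Stochastic Gradient Tracking with Momentum over Time-Varying Directed Networks}
\author{Claude}
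\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Nguyen, Wang, Nguyen, Nedi\'c and Poor for \ALG, a stochastic gradient tracking method with heavy-ball momentum and uncoordinated parameters over time-varying directed graphs. The gradient noise is separated from the tracker and bounded once, by a telescoping sum. Convergence then follows from the triangle inequality and the sum of two scalar recursions, with no spectral radius to estimate. The argument covers the entire parameter range of the original theorem and bounds the limiting errors by half of the original bounds. Two assertions of the original statement need repair. A constant that guarantees a spectral radius below one is misprinted, and the rate stated for exact gradients can fail when the stepsizes differ. We give a counterexample to each and prove the repaired assertions.
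\end{abstract}

\section{Introduction}
In decentralized learning, agents that hold separate datasets train a common model by exchanging messages with their neighbors. Links may work in one direction only and may change at every round. Gradients are usually sampled, and the agents may be unable to agree on a stepsize. The \ALG\ algorithm of Nguyen, Wang, Nguyen, Nedi\'c and Poor~\cite{source} accommodates all of these features. Their main result, \cite[Theorem~1]{source}, gives an explicit range of stepsizes and momentum parameters in which the method converges linearly to an explicit neighborhood of the optimum.

The proof in~\cite{source} rests on eleven lemmas and five propositions. It derives one-step recursions for four mean-square errors and then bounds the spectral radius of a $4\times4$ matrix. Much of its length has a single cause: each sample enters the current tracker, the next model and the next gradient difference, so squaring the updates creates correlated cross terms. We aim to prove the theorem without meeting these terms.

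\subsection{Literature Review}
\ALG\ descends from the $AB$/Push-Pull method~\cite{xinkhan,pushpull}, which was extended to time-varying graphs in~\cite{tvab,ab} and combined with momentum on such graphs in~\cite{accab}. The closest deterministic analysis is that of Nedi\'c, Nguyen and Nguyen~\cite{ab}. We take from it the time-varying weighted norms and the triangle-inequality estimates of the network errors. The contraction bounds of Lemma~\ref{lem:mix} are due to~\cite{nash,ab}. We reprove them with three known devices: a variance identity for averaging (see~\cite{touri}), the path argument for Poincar\'e inequalities~\cite{ds}, and the rescaling of column-stochastic weights used in~\cite{tvab}.

For stochastic gradients, the mean-square recursions of~\cite{source} continue the approach of~\cite{dsgt,sab,sabtv}. Liang, Luo and Yuan~\cite{liang} instead unroll the tracker noise on static graphs and use its orthogonality. Wang, He, Alghunaim and Yuan~\cite{limits} split the tracker into a gradient part and a noise part on periodic graphs, and we use the same splitting. Alghunaim~\cite{alg} analyzes doubly stochastic time-varying weights with one Lyapunov function. These three works obtain a finer dependence on the noise than~\cite{source} or the present paper, but they use a common stepsize and no momentum, and they do not cover general time-varying directed networks. The view of gradient tracking as a feedback loop with small gain comes from~\cite{diging}. Stepsize bounds that are free of heterogeneity appear, for static graphs, in~\cite{frost}. We know of no other proof of \cite[Theorem~1]{source}.

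\subsection{Outline and Summary of Contributions}
\subsubsection{\textbf{One noise estimate}}
The statistical assumptions are used only in Lemma~\ref{lem:noise}. The identity that gives both network contractions also makes the variance of the tracker noise telescope.

\subsubsection{\textbf{One scalar recursion}}
The same factor $h_k$ multiplies the descent of the average model and the disturbance that this descent causes in the network. Adding the two estimates gives linear convergence (Theorem~\ref{th:main}), however unequal the stepsizes are.

\subsubsection{\textbf{The original theorem with its constants}}
Theorem~\ref{th:source} recovers \cite[Theorem~1]{source} from Theorem~\ref{th:main} by comparing constants. It differs from the printed statement in two provisos, neither of which can be dropped. All references to~\cite{source} are to its arXiv version of September 2024.

Sections~\ref{sec:problem} and~\ref{sec:alg} describe the problem and the method. Section~\ref{sec:conv} contains the analysis, and Section~\ref{sec:ex} gives the two counterexamples. The Appendix proves all lemmas and propositions.

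\subsection{Notational Conventions}
Points of $\re^d$ and gradients are rows, and weight vectors in $\re^n$ are columns. A matrix $\bu\in\re^{n\times d}$ has rows $u^i$ and Frobenius norm $\|\bu\|$. For a stochastic vector $\theta$, let $\|\bu\|_\theta^2=\sum_i\theta_i\|u^i\|^2$. The seminorm $\Delta_\theta(\bu)=\|\bu-\one\theta^\T\bu\|_\theta$ is a standard deviation, so
\begin{equation}\label{eq:var}
\Delta_\theta^2(\bu)=\|\bu\|_\theta^2-\|\theta^\T\bu\|^2=\sum_{j<l}\theta_j\theta_l\|u^j-u^l\|^2 .
\end{equation}
For a random scalar, vector or matrix $X$, we write $\rms{X}=(\E\|X\|^2)^{1/2}$. This is a norm, so a linear inequality between nonnegative random variables, with nonnegative coefficients, passes to their $\rms{\cdot}$-norms. Inequalities, limits and square roots of vectors are entrywise.

\section{Problem Formulation}\label{sec:problem}
A group of $n\ge2$ agents minimizes $f=\frac1n\sum_{i=1}^nf_i$ over $\re^d$. At time $k$, agent $i$ draws a sample $\xi_k^i$ and can evaluate an estimate $g_i(x,\xi_k^i)$ of $\nabla f_i(x)$. The six assumptions below are those of~\cite{source}, with $\sigma=0$ allowed.

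\subsection{Assumptions}
\begin{assumption}\label{as:first}
Every $\nabla f_i$ exists and is $L$-Lipschitz.
\end{assumption}
\begin{assumption}
The function $f$ is $\mu$-strongly convex, where $\mu>0$.
\end{assumption}
\begin{assumption}\label{as:noise}
The samples $\xi_k^i$ are independent. For every $x$, the estimate $g_i(x,\xi_k^i)$ has mean $\nabla f_i(x)$, and $\E\|g_i(x,\xi_k^i)-\nabla f_i(x)\|^2\le\sigma^2$.
\end{assumption}

Let $x^*$ be the minimizer of $f$. The only result that we import from optimization is the textbook contraction of a gradient step (see, e.g., \cite[Lemma~10]{quli}):
\begin{equation}\label{eq:gd}
\|x-t\nabla f(x)-x^*\|\le(1-\mu t)\|x-x^*\|\qquad\text{for all $x$ and }0\le t\le1/L .
\end{equation}

\subsection{Communication Networks}
The network is a deterministic sequence of directed graphs on $\{1,\dots,n\}$, with edge sets $\mathcal E_k$ and weight matrices $A_k,B_k$. The $(i,j)$ entries of both matrices are positive exactly when $(j,i)\in\mathcal E_k$.
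\begin{assumption}
Every graph is strongly connected and contains all self-loops.
\end{assumption}
\begin{assumption}
Every $A_k$ is row-stochastic, with positive entries at least $a>0$.
\end{assumption}
\begin{assumption}\label{as:last}
Every $B_k$ is column-stochastic, with positive entries at least $b>0$.
\end{assumption}

Let $\mathsf D_k$ be the diameter of the $k$-th graph. Let $\mathsf K_k$ be its maximal edge-utility~\cite{ab}: the largest number of paths that can share an edge when one shortest path is chosen for each ordered pair of distinct nodes. Assumptions~\ref{as:first}--\ref{as:last} are in force throughout.

\section{The \ALG\ Algorithm}\label{sec:alg}
\subsection{Compact Form}
Agent $i$ chooses a stepsize $\alpha_i\ge0$ and a momentum parameter $\beta_i\ge0$. These form diagonal matrices $D_\alpha$ and $D_\beta$, with largest entries $\bar\alpha>0$ and $\bar\beta$. Let $\bg_k$ and $\nabla F(\bx_k)$ have rows $g_i(x_k^i,\xi_k^i)$ and $\nabla f_i(x_k^i)$. From arbitrary fixed $\bx_{-1},\bx_0$ and $\by_0=\bg_0$, the method iterates
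\begin{align*}
\bx_{k+1}&=A_k\bx_k-D_\alpha\by_k+D_\beta(\bx_k-\bx_{k-1}),\\
\by_{k+1}&=B_k\by_k+\bg_{k+1}-\bg_k .
\end{align*}

\subsection{Gradient Tracking}
The second update is linear in the gradients. With $\beps_k=\bg_k-\nabla F(\bx_k)$, we therefore have $\by_k=\bz_k+\bw_k$, where
\begin{align}
\bz_{k+1}&=B_k\bz_k+\nabla F(\bx_{k+1})-\nabla F(\bx_k),&\bz_0&=\nabla F(\bx_0),\label{eq:z}\\
\bw_{k+1}&=B_k\bw_k+\beps_{k+1}-\beps_k,&\bw_0&=\beps_0.\label{eq:w}
\end{align}
Since $\one^\T B_k=\one^\T$, the first part tracks the exact gradients: $\one^\T\bz_k=\sum_i\nabla f_i(x_k^i)$. The second part is a combination of the noises with deterministic coefficients. It can be bounded before anything is known about $\bx_k$, and its correlation with $\bx_k$ will never matter.

\section{Convergence Analysis}\label{sec:conv}
We first fix the weights and bound the noise. We then estimate the network errors and the optimality gap, and add the estimates.

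\subsection{Preliminaries}
Let $\pi_0=\one/n$ and $\pi_{k+1}=B_k\pi_k$. Let $\phi_k$ be stochastic vectors with $\phi_{k+1}^\T A_k=\phi_k^\T$. Put $\chi=\sup_k\min(\pi_k)^{-1/2}$. As in~\cite{source}, choose $\varphi\ge\sup_k\min(\phi_k)^{-1/2}$ and $c,\tau\in(0,1)$ such that, for all $k$,
\begin{equation}\label{eq:ctau}
1-c^2\le\frac{\min(\phi_{k+1})\,a^2}{\max(\phi_k)^2\,\mathsf D_k\mathsf K_k},\qquad
1-\tau^2\le\frac{\min(\pi_k)^2\,b^2}{\max(\pi_k)^2\max(\pi_{k+1})\,\mathsf D_k\mathsf K_k}.
\end{equation}
Appendix~\ref{app:basic} shows that these objects exist. Note that $\varphi^2\ge n$ and $\chi^2\ge n$. With $\hat x_k=\phi_k^\T\bx_k$ and $S(\by,\pi)=\Delta_\pi(\Diag(\pi)^{-1}\by)$, the error vector of~\cite{source} is
\[
V_k=\E\big[\,\|\hat x_k-x^*\|^2,\ \ \Delta_{\phi_k}^2(\bx_k),\ \ \|\bx_k-\bx_{k-1}\|^2,\ \ S^2(\by_k,\pi_k)\,\big]^\T .
\]
We will use the abbreviations
\[
\kappa=\frac{\varphi L}{\mu}\ge\varphi,\qquad
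\Gamma=\frac{2\varphi\chi L}{1-\tau},\qquad
\omega=\frac{\chi^2\sigma}{n\mu b},\qquad
h_k=n\mu\,\phi_{k+1}^\T D_\alpha\pi_k .
\]

\begin{lemma}\label{lem:mix}
For all $\bu$ and $k$, we have $\Delta_{\phi_{k+1}}(A_k\bu)\le c\,\Delta_{\phi_k}(\bu)$ and $S(B_k\bu,\pi_{k+1})\le\tau S(\bu,\pi_k)$.
\end{lemma}
\begin{proof}Given in Appendix~\ref{app:mix}.\end{proof}

\begin{lemma}\label{lem:noise}
For all $i$ and $k$, we have $\rms{w_k^i}\le n\mu\omega\,[\pi_k]_i$. Consequently, $\rms{S(\bw_k,\pi_k)}\le n\mu\omega$.
\end{lemma}
\begin{proof}Given in Appendix~\ref{app:noise}.\end{proof}

\subsection{Main Results}
Regard $\bu_k=\bx_{k+1}-A_k\bx_k$ as the input to the network, and let $U_k=\rms{\|\bu_k\|_{\phi_{k+1}}}$. We measure the optimality gap and the three network errors by
\[
e_k=\rms{\hat x_k-x^*},\qquad
p_k=\rms{\Delta_{\phi_k}(\bx_k)},\qquad
q_k=\frac{\rms{\bx_k-\bx_{k-1}}}{2\varphi},\qquad
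s_k=\frac{\rms{S(\bz_k,\pi_k)}}{\Gamma}.
\]
In this scaling, the network errors behave like moving averages of $U_k/(1-c)$.

\begin{proposition}\label{prop:net}
For all $k\ge0$,
\begin{equation}\label{eq:net}
p_{k+1}\le cp_k+U_k,\qquad
2q_{k+1}\le(1+c)p_k+U_k,\qquad
s_{k+1}\le\tau s_k+(1-\tau)q_{k+1}.
\end{equation}
\end{proposition}
\begin{proof}Given in Appendix~\ref{app:net}.\end{proof}

Our only condition on the parameters is
\begin{equation}\label{eq:cond}
\max\{\Gamma\bar\alpha,\ 2\varphi\bar\beta\}\le\frac{1-c}{24\kappa}.
\end{equation}
Since $n\le\varphi\chi$ and $\kappa\ge1$, it gives the last inequality in the chain
\begin{equation}\label{eq:h}
\frac{n\mu\bar\alpha}{\varphi^2\chi^2}\le h_k\le n\mu\bar\alpha\le nL\bar\alpha\le\frac{(1-c)(1-\tau)}{48}.
\end{equation}
The network errors act back on the iteration through the quantity
\[
R_k=\frac{1-c}{24\kappa}\,(p_k+q_k+s_k).
\]

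\begin{proposition}\label{prop:loop}
Under~\eqref{eq:cond}, for all $k\ge0$,
\begin{align}
e_{k+1}&\le(1-h_k)e_k+h_k\omega+R_k,\label{eq:e}\\
U_k&\le\kappa h_k(e_k+\omega)+R_k.\label{eq:U}
\end{align}
\end{proposition}
\begin{proof}Given in Appendix~\ref{app:loop}.\end{proof}

\subsection{Composite Relation}
We combine the three network errors into one number,
\[
N_k=\frac1{6\kappa}\Big[(2+c)p_k+(1-c)\Big(q_k+\frac{s_k}{1-\tau}\Big)\Big].
\]

\begin{proposition}\label{prop:comp}
Assume~\eqref{eq:cond}. Let $p_k,q_k,s_k,U_k$ be any nonnegative sequences that satisfy~\eqref{eq:net}, and define $R_k$ and $N_k$ from them as above. Then
\begin{equation}\label{eq:N}
N_{k+1}\le(1-h_k)N_k-R_k+\frac{U_k-R_k}{2\kappa}.
\end{equation}
\end{proposition}
\begin{proof}Given in Appendix~\ref{app:comp}.\end{proof}

\subsection{Convergence Theorem}
Set
\[
\zeta=\frac{5n\mu\kappa\bar\alpha\,\omega}{1-c},\qquad
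P_k=\prod_{j=0}^{k-1}\Big(1-\frac{h_j}2\Big)\le\Big(1-\frac{n\mu\bar\alpha}{2\varphi^2\chi^2}\Big)^k .
\]

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:first}--\ref{as:last} and condition~\eqref{eq:cond} hold. There is a constant $C$, independent of $k$ and $\sigma$, such that
\begin{equation}\label{eq:main}
\sqrt{V_k}\le\big[\,3\omega,\ \ \zeta,\ \ 2\varphi\zeta,\ \ \Gamma\zeta+n\mu\omega\,\big]^\T+CP_k\one\qquad\text{for all }k\ge0.
\end{equation}
In particular, if $\sigma=0$, every agent converges linearly to $x^*$.
\end{theorem}

\begin{proof}
Let $W_k=e_k+N_k$. Adding~\eqref{eq:e} to~\eqref{eq:N} and using~\eqref{eq:U}, we obtain
\[
W_{k+1}\le(1-h_k)W_k+h_k\omega+\frac{h_k}2(e_k+\omega)\le\Big(1-\frac{h_k}2\Big)W_k+\frac{h_k}2\cdot3\omega .
\]
Hence $e_k\le W_k\le3\omega+W_0P_k$. This proves convergence and the first entry of~\eqref{eq:main}.

To obtain the factor $\bar\alpha$ in the network errors, we subtract a steady state. The constants $p=q=s=\zeta$ and $U=(1-c)\zeta$ satisfy~\eqref{eq:net} with equality. So~\eqref{eq:net} also holds for the positive parts $p_k',q_k',s_k',U_k'$ of $p_k-\zeta$, $q_k-\zeta$, $s_k-\zeta$ and $U_k-(1-c)\zeta$. Define $R_k'$ and $N_k'$ from these. We have $R_k\le R_k'+\frac18(1-c)\zeta$ and $4\kappa h_k\omega\le\frac45(1-c)\zeta$. Thus~\eqref{eq:U} and the bound on $e_k$ give $U_k'\le R_k'+\kappa h_kW_0P_k$, and~\eqref{eq:N} yields
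\[
N_{k+1}'\le(1-h_k)N_k'+\frac{h_k}2W_0P_k .
\]
Since $N_0'\le W_0$, induction gives $N_k'\le W_0P_k$. Therefore $p_k,q_k,s_k\le\zeta+\frac{6\kappa}{1-c}W_0P_k$. Finally, $\rms{S(\by_k,\pi_k)}\le\Gamma s_k+n\mu\omega$ by Lemma~\ref{lem:noise}, and $W_0$ does not involve the noise.
\end{proof}

This completes the analysis of the algorithm. What remains is to express the result in the constants of~\cite{source}. Choose
\[
0<\eta\le\inf_k\phi_{k+1}^\T\pi_k,\qquad
\psi\ge n(\chi^2-1),\qquad
\nu\ge\frac{6L^2\chi^2\tau^2}{1-\tau^2}+3\psi L^2,
\]
and write $\lambda=\nu/(1-\tau^2)$. The inequality for $\nu$ accounts for the freedom in~\cite{source} to replace $\chi$ by an upper bound. Let
\[
\varsigma^2=L^2\Big(n+\frac{12\kappa^2}\eta\Big)+8\eta\lambda\Big(1+\frac{48\kappa^2}{n\eta^2}\Big),\qquad
\varsigma_*^2=L^2\Big(n+\frac{12\kappa^2}\eta\Big)+8\lambda\Big(1+\frac{48\kappa^2}{n\eta^2}\Big).
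\]
Here $\varsigma$ is the constant printed in~\cite{source}, and $\varsigma_*\ge\varsigma$ is the one that the calculation there produces. After squaring, the parameter range of \cite[Theorem~1]{source} reads
\begin{equation}\label{eq:range}
48\bar\beta^2<(n\eta L^2+32\lambda)\bar\alpha^2,\qquad
\varsigma^2\bar\alpha^2+12\bar\beta^2<\frac{(1-c^2)^2}{8(1+c^2)\varphi^2},
\end{equation}
together with $\bar\alpha<2/(n\eta(L+\mu))$, which we will not need. The matrix $M$ and the vector $\bb$ of that theorem are given by
\[
Mv=\begin{bmatrix}
\big(1-\frac{n\mu\eta\bar\alpha}2\big)v_1+\frac{3L^2\varphi^2\bar\alpha}\mu v_2+\frac6{n\mu\eta}\big(\frac{\bar\beta^2}{\bar\alpha}v_3+\bar\alpha v_4\big)\\[3pt]
\frac{1+c^2}2v_2+\frac{2(1+c^2)}{1-c^2}Z(v)\\[3pt]
12\varphi^2v_2+3Z(v)\\[3pt]
\frac{1+\tau^2}2v_4+4\varphi^2\nu v_2+\nu Z(v)
\end{bmatrix},\qquad
\bb=n\sigma^2\begin{bmatrix}
\frac32\bar\alpha^2\\[3pt]
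\frac{4(1+c^2)}{1-c^2}\bar\alpha^2\\[3pt]
6\bar\alpha^2\\[3pt]
4\psi+2L\psi\bar\alpha+2\nu\bar\alpha^2
\end{bmatrix},
\]
where $Z(v)=\bar\alpha^2\big(2nL^2\varphi^2(v_1+v_2)+v_4\big)+\bar\beta^2v_3$. Let $\rho_M$ be the spectral radius of $M$.

\begin{theorem}[Theorem~1 of~\cite{source}, corrected]\label{th:source}
Let Assumptions~\ref{as:first}--\ref{as:last} and~\eqref{eq:range} hold. Then~\eqref{eq:cond} holds, and hence so does~\eqref{eq:main}. Moreover:
\begin{enumerate}
\item[(a)] If~\eqref{eq:range} holds with $\varsigma_*$ in place of $\varsigma$, then $\rho_M<1$.
\item[(b)] Whenever $\rho_M<1$, the vector $v=(I-M)^{-1}\bb$ is nonnegative, and
\[
\limsup_{k\to\infty}V_k\le\tfrac12v,\qquad V_k\le v+\mathcal O(P_k^2).
\]
\item[(c)] In (b), we also have $V_k\le v+\mathcal O(\rho_M^k)$ if $\sigma>0$, or if
\begin{equation}\label{eq:eta}
\phi_{k+1}^\T D_\alpha\pi_k\ge\eta\bar\alpha\qquad\text{for all }k.
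\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
We use three elementary facts: $n\eta\le n\phi_1^\T\pi_0=1$; $\psi\ge n\chi^2/2\ge\chi^2$; and $(1-t^2)^2\le2(1+t^2)(1-t)^2$ for $t\in\{c,\tau\}$. They give
\begin{equation}\label{eq:aux}
8\varphi^2\lambda\ge\frac{24\varphi^2L^2\chi^2(1+\tau^2)}{(1-\tau^2)^2}\ge3\Gamma^2,\qquad
12\kappa^2(L^2+32\lambda)\bar\alpha^2\le\varsigma^2\bar\alpha^2\le\frac{(1-c)^2}{4\varphi^2}.
\end{equation}
Thus $(\Gamma\bar\alpha)^2$ and $(2\varphi\bar\beta)^2$ are both at most $\frac1{12}\varphi^2(L^2+32\lambda)\bar\alpha^2\le\big(\frac{1-c}{24\kappa}\big)^2$, which is~\eqref{eq:cond}. By~\eqref{eq:h}, the matrix $M$ is nonnegative.

(a) We use the test vector of~\cite{source},
\[
\delta=\Big[\frac{12\varphi^2(n\eta L^2+32\lambda)}{(n\mu\eta)^2},\ \ 1,\ \ 24\varphi^2,\ \ 16\varphi^2\lambda\Big]^\T,
\qquad Z(\delta)=2\varphi^2(\varsigma_*^2\bar\alpha^2+12\bar\beta^2).
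\]
The first two rows of $M\delta<\delta$ are exactly the two inequalities in~\eqref{eq:range}, with $\varsigma_*$. The last two rows both say $Z(\delta)<4\varphi^2$, and the second row already gives $Z(\delta)<1$. So $M$ contracts the $\delta$-weighted maximum norm, and $\rho_M<1$.

(b) We have $v=\sum_{j\ge0}M^j\bb\ge0$. By~\eqref{eq:ctau} and $\max(\pi_k)\ge1/n$, we have $1-\tau^2\le n^3b^2/\chi^4$. We now drop nonnegative terms from rows 4, 1, 2 and 3 of $v=Mv+\bb$, in that order. With $\psi\ge n^2/2$ and~\eqref{eq:aux}, this gives
\begin{align*}
v_4&\ge8\varphi^2\lambda v_2+\frac{8n\psi\sigma^2}{1-\tau^2}\ge3\Gamma^2v_2+4(n\mu\omega)^2,&
v_1&\ge\frac{12v_4}{(n\mu\eta)^2}\ge48n^2\omega^2,\\
v_2&\ge\frac{4n\mu^2\kappa^2\bar\alpha^2}{(1-c)^2}\,v_1\ge2\zeta^2,&
v_3&\ge12\varphi^2v_2 .
\end{align*}
Hence $v\ge2\,[\,9\omega^2,\ \zeta^2,\ 4\varphi^2\zeta^2,\ (\Gamma\zeta+n\mu\omega)^2\,]^\T$, and both claims follow by squaring~\eqref{eq:main}.

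(c) If $\sigma>0$, then $v>0$, so (b) gives $V_k\le v$ for all large $k$. If~\eqref{eq:eta} holds, then $1-h_k/2\le M_{11}\le\rho_M$, so $P_k\le\rho_M^k$.
\end{proof}

\begin{remark}
In~\cite{source}, the conclusions $\rho_M<1$, $v\ge0$ and $\limsup_kV_k\le v$, with rate $\mathcal O(\rho_M^k)$, are asserted under~\eqref{eq:range} alone. For $\sigma>0$, our only change is the constant $\varsigma_*$ in (a). For $\sigma=0$, we also require~\eqref{eq:eta} for the rate $\rho_M$. That inequality is used without justification at the end of the proof of \cite[Proposition~1]{source}. It holds for every admissible $\eta$ when the stepsizes are equal, and for all stepsizes when $\eta\le(\varphi\chi)^{-2}$. Without it, the constant in (c) may depend on $\sigma$. Neither proviso affects~\eqref{eq:main}, which holds on the whole printed range.
\end{remark}

\begin{remark}
Condition~\eqref{eq:cond} does not involve $\eta$. Unlike~\eqref{eq:range}, it also does not force $\bar\beta$ to shrink with $\bar\alpha$.
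\end{remark}

\section{Numerical Examples}\label{sec:ex}
One instance shows that neither proviso can be dropped. Take $n=10$, $d=1$, $f_i(x)=x^2/2$, $\bar\beta=0$ and $A_k=B_k=J=\frac1{10}\one\one^\T$. Then $\phi_k=\pi_k=\one/10$ and $\mathsf D_k=\mathsf K_k=1$, and we may choose
\[
L=\mu=1,\quad a=b=\eta=0.1,\quad\varphi^2=\chi^2=10,\quad c^2=\tau^2=0.9,\quad\psi=90,\quad\nu=810.
\]

\subsection{Example 1: The Constant $\varsigma$}
Here $\varsigma^2=31\,111\,690$, and~\eqref{eq:range} reduces to $\varsigma^2\bar\alpha^2<1/15200$. The common stepsize $\bar\alpha=10^{-6}$ therefore lies in the printed range. Let $\delta=[\,12\cdot648000,\ 1,\ 0,\ 648000\,]^\T$. Then $M\delta\ge\delta$. Indeed, row 1 holds because $\delta_1=12\delta_4$, row 3 is trivial, and row 4 holds because $4\varphi^2\nu=32400=0.05\,\delta_4$. For row 2, we have $Z(\delta)>0.0015$, so $0.95+38Z(\delta)>1$. Hence $M^k\delta\ge\delta$ for all $k$, and $\rho_M\ge1$.

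\subsection{Example 2: The Rate with Unequal Stepsizes}
Let $\sigma=0$, $\alpha_1=\bar\alpha$, $\alpha_2=\dots=\alpha_{10}=\bar\alpha/9$ and $\bx_{-1}=\bx_0=\one$. Since $J\by_k=J\bx_k$, the method becomes
\[
\bx_{k+1}=(J-D_\alpha)\bx_k+D_\alpha(I-J)\bx_{k-1}.
\]
At $\bar\alpha=0$, the map $(\bx_k,\bx_{k-1})\mapsto(\bx_{k+1},\bx_k)$ has the simple eigenvalue $1$, and all its other eigenvalues are zero. The right eigenvector is the initial state $(\one,\one)$, and the left eigenvector is the functional $\hat x_k$. For small $\bar\alpha$, first-order perturbation moves this eigenvalue to
\[
\gamma=1-\tfrac1{10}\one^\T D_\alpha\one+\mathcal O(\bar\alpha^2)=1-\bar\alpha/5+\mathcal O(\bar\alpha^2).
\]
By continuity of the spectral projection, $\hat x_k/\gamma^k$ has a nonzero limit. Likewise, at $\bar\alpha=0$ the matrix $M$ has the simple dominant eigenvalue $1$, with the first unit vector as both left and right eigenvector. Thus $\rho_M=1-\bar\alpha/2+\mathcal O(\bar\alpha^2)$. For all small $\bar\alpha$ we get $\rho_M<\gamma^2$, so $V_k$ is not $\mathcal O(\rho_M^k)$, although $v=0$.

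\section{Conclusions}
We have proved the convergence of \ALG\ from one variance identity, the triangle inequality and a scalar Lyapunov recursion. The proof applies on the full parameter range of~\cite{source}, implies its limiting error bounds, and gives a rate that is valid for arbitrary uncoordinated stepsizes. As in~\cite{source}, the bound on the limiting optimality gap does not vanish with $\bar\alpha$ when $\sigma$ is fixed. It would be interesting to obtain the finer noise dependence of~\cite{liang,limits,alg} in this setting by an equally short argument.

\appendix
\subsection{Basic Results}\label{app:basic}
The vectors $\phi_k$ exist by a classical compactness argument: take the limits of $\frac1n\one^\T A_t\cdots A_k$, for all $k$, along a diagonal subsequence $t\to\infty$. The set of nodes reached from a given node grows at each step until it contains every node. So a product of $n$ consecutive matrices $A_k$, or $B_k$, has all entries at least $a^n$, or $b^n$. It follows that $\min(\phi_k)\ge a^n$ and $\min(\pi_k)\ge b^n/n$, where for $k<n$ the second bound uses the self-loops. As $\mathsf D_k\mathsf K_k\le n^3$, the constants $\chi,\varphi,c,\tau,\eta$ exist.

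The definitions give, for $\theta=\phi_k$ and $\pi=\pi_k$,
\begin{gather}
\|\theta^\T\bu\|\le\|\bu\|_\theta\le\|\bu\|\le\varphi\|\bu\|_\theta,\qquad
\|\bu\|_\theta\le\varphi\sum_i\theta_i\|u^i\|,\label{eq:normphi}\\
\|\bu-\pi\one^\T\bu\|^2\le S^2(\bu,\pi)\le\sum_i\frac{\|u^i\|^2}{\pi_i}\le\chi^2\|\bu\|^2.\label{eq:normpi}
\end{gather}
Finally, let $Q$ be row-stochastic with rows $Q_i$, and let $\theta,\vartheta$ be stochastic vectors with $\vartheta^\T Q=\theta^\T$. Averaging~\eqref{eq:var} over the rows of $Q$ gives the variance identity
\begin{equation}\label{eq:id}
\Delta_\theta^2(\bu)-\Delta_\vartheta^2(Q\bu)=\|\bu\|_\theta^2-\|Q\bu\|_\vartheta^2=\sum_i\vartheta_i\,\Delta_{Q_i}^2(\bu).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:mix}}\label{app:mix}
\begin{proof}
Let $H=\sum_{(j,i)\in\mathcal E_k}\|u^i-u^j\|^2$. In the last sum of~\eqref{eq:var}, write each difference as a sum along a shortest path. The Cauchy--Schwarz inequality then gives $\Delta_\theta^2(\bu)\le\max(\theta)^2\,\mathsf D_k\mathsf K_kH$. Also by~\eqref{eq:var}, $\Delta_{Q_i}^2(\bu)\ge\sum_jQ_{ii}Q_{ij}\|u^i-u^j\|^2$. Hence~\eqref{eq:id} implies
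\[
\Delta_\vartheta^2(Q\bu)\le\Big(1-\frac{\min_{(j,i)\in\mathcal E_k}\vartheta_iQ_{ii}Q_{ij}}{\max(\theta)^2\,\mathsf D_k\mathsf K_k}\Big)\Delta_\theta^2(\bu).
\]
For the first claim, take $(Q,\theta,\vartheta)=(A_k,\phi_k,\phi_{k+1})$. The minimum is at least $\min(\phi_{k+1})a^2$. For the second, take $Q=\Diag(\pi_{k+1})^{-1}B_k\Diag(\pi_k)$, $\theta=\pi_k$ and $\vartheta=\pi_{k+1}$, and replace $\bu$ by $\Diag(\pi_k)^{-1}\bu$. The minimum is at least $\min(\pi_k)^2b^2/\max(\pi_{k+1})$. In both cases,~\eqref{eq:ctau} finishes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:noise}}\label{app:noise}
\begin{proof}
Fix $i$ and $k$. Let $\ell_k\in\re^n$ be the $i$-th unit vector, and let $\ell_j=B_j^\T\ell_{j+1}$ for $j<k$. Unrolling~\eqref{eq:w} gives
\[
w_k^i=\epsilon_k^i+\sum_{j=0}^{k-1}(\ell_j-\ell_{j+1})^\T\beps_j .
\]
Apply~\eqref{eq:id} to $\bu=\ell_{j+1}$ with $(Q,\theta,\vartheta)=(B_j^\T,\pi_{j+1},\pi_j)$. By definition, $\Delta_{Q_l}^2(\bu)\ge Q_{ll}\|u^l-[Q\bu]^l\|^2$ for each $l$, so
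\[
\frac b{\chi^2}\,\|\ell_j-\ell_{j+1}\|^2\le\|\ell_{j+1}\|_{\pi_{j+1}}^2-\|\ell_j\|_{\pi_j}^2 .
\]
The right sides telescope to at most $[\pi_k]_i$. By Assumption~\ref{as:noise}, given the samples drawn before time $j$, the rows of $\beps_j$ are independent and centered. The noises $\epsilon_j^l$ are therefore pairwise orthogonal in $L^2$, with second moments at most $\sigma^2$. Hence
\[
\E\|w_k^i\|^2\le\sigma^2(1+t),\qquad t=\chi^2[\pi_k]_i/b .
\]
Each column of $B_k$ has at least two positive entries, so $b\le\frac12$. Thus $t\ge2$ and $1+t\le t^2$, which is the first claim. The second follows from~\eqref{eq:normpi}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:net}}\label{app:net}
\begin{proof}
We have $\bx_{k+1}=A_k\bx_k+\bu_k$ and $\phi_{k+1}^\T A_k\bx_k=\hat x_k$. Also,
\[
\bx_{k+1}-\bx_k=(A_k\bx_k-\one\hat x_k)-(\bx_k-\one\hat x_k)+\bu_k .
\]
Applying Lemma~\ref{lem:mix}, \eqref{eq:normphi} and~\eqref{eq:normpi} to these relations and to~\eqref{eq:z}, we get
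\begin{align*}
\Delta_{\phi_{k+1}}(\bx_{k+1})&\le c\,\Delta_{\phi_k}(\bx_k)+\|\bu_k\|_{\phi_{k+1}},\\
\|\bx_{k+1}-\bx_k\|&\le\varphi\big((1+c)\Delta_{\phi_k}(\bx_k)+\|\bu_k\|_{\phi_{k+1}}\big),\\
S(\bz_{k+1},\pi_{k+1})&\le\tau S(\bz_k,\pi_k)+\chi L\|\bx_{k+1}-\bx_k\| .
\end{align*}
Taking $\rms{\cdot}$ gives~\eqref{eq:net}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:loop}}\label{app:loop}
\begin{proof}
Write
\[
\bu_k=-D_\alpha\big(n\pi_k\nabla f(\hat x_k)+\bw_k\big)+\br_k,\qquad
\br_k=D_\beta(\bx_k-\bx_{k-1})-D_\alpha\big(\bz_k-n\pi_k\nabla f(\hat x_k)\big).
\]
The identity $\one^\T\bz_k=\sum_i\nabla f_i(x_k^i)$, together with~\eqref{eq:normphi} and~\eqref{eq:normpi}, gives
\[
\|\bz_k-n\pi_k\nabla f(\hat x_k)\|\le S(\bz_k,\pi_k)+L\sum_i\|x_k^i-\hat x_k\|\le S(\bz_k,\pi_k)+\sqrt n\,L\varphi\,\Delta_{\phi_k}(\bx_k).
\]
Since $\sqrt nL\varphi\le\Gamma$, condition~\eqref{eq:cond} yields $\rms{\br_k}\le\Gamma\bar\alpha(p_k+s_k)+2\varphi\bar\beta q_k\le R_k$. By Lemma~\ref{lem:noise},
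\[
\sum_i[\phi_{k+1}]_i\,\alpha_i\rms{w_k^i}\le h_k\omega .
\]
Now
\[
\hat x_{k+1}=\hat x_k+\phi_{k+1}^\T\bu_k=\hat x_k-\frac{h_k}\mu\nabla f(\hat x_k)-\phi_{k+1}^\T D_\alpha\bw_k+\phi_{k+1}^\T\br_k .
\]
By~\eqref{eq:h}, $h_k/\mu\le1/L$, so~\eqref{eq:gd} proves~\eqref{eq:e}. Next, apply the last inequality of~\eqref{eq:normphi} to $\bu_k-\br_k$. As $\rms{\nabla f(\hat x_k)}\le Le_k$, we obtain $U_k\le\varphi h_k(Le_k/\mu+\omega)+R_k$. This implies~\eqref{eq:U}, because $\varphi\le\kappa=\varphi L/\mu$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:comp}}\label{app:comp}
\begin{proof}
Using the third inequality of~\eqref{eq:net}, and then the first two, we find
\begin{align*}
6\kappa N_{k+1}&\le(2+c)p_{k+1}+(1-c)\Big(2q_{k+1}+\frac{\tau s_k}{1-\tau}\Big)\\
&\le(1+2c)p_k+(1-c)\frac{\tau s_k}{1-\tau}+3U_k
=6\kappa N_k-(1-c)(p_k+q_k+s_k)+3U_k .
\end{align*}
That is, $N_{k+1}\le N_k-4R_k+U_k/(2\kappa)$. The definitions give $(1-c)(1-\tau)N_k\le12R_k$, so $h_kN_k\le R_k$ by~\eqref{eq:h}. Since also $R_k/(2\kappa)\le R_k$, inequality~\eqref{eq:N} follows.
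\end{proof}

\end{document}
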